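# A Short Proof of the Characterization of Strong Equivalences for LP<sup>MLN</sup> Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** LP<sup>MLN</sup> extends answer set programs by attaching real or infinite weights to rules. Wang, Shen, Zhang and Zhang showed that two finite ground programs have the same stable models and probabilities in every context exactly when they have the same SE-models, with weights that differ by a common factor. As in their argument, the weights of a context are added to those of the program. The difficult part of the theorem is the necessity of the common factor, because hard rules hide some stable models by giving them probability zero. We give a short, self-contained proof. One explicit context of quadratic size cancels all the weights of the first program, so that its distribution becomes uniform. The distribution of the second program must then be uniform too, and the common factor can be read off. The characterization of w-strong equivalence follows at once.

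## 1 Introduction

LP<sup>MLN</sup> [5] combines the stable model semantics of Answer Set Programming (ASP) [1] with the weights of Markov Logic Networks [7]. A stable model of an LP<sup>MLN</sup> program may violate rules, and its probability is determined by the weights of the rules that it satisfies. As in ASP [6, 8], two programs are called strongly equivalent if either can replace the other in every context. The replacement may be required to preserve the stable models with their probabilities (p-strong equivalence) or with their weights (w-strong equivalence).

Wang, Shen, Zhang and Zhang [9, Theorem 1] characterized both notions for finite ground programs by means of SE-models and their weights, and full proofs appear in the journal version [10]. Lee and Luo [4, Theorem 2] gave a parallel characterization for weighted propositional formulas. Their paper states the passage from equal probabilities to proportional weights without proof. This passage is the main difficulty, since probabilities say nothing about the exact weight of a stable model that satisfies too few hard rules.

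The route taken in [9] is to build a sequence of *flattening extensions*. Each step introduces a new atom and penalizes one of the currently most probable models. The new stable models and weights are tracked with a splitting set theorem [11], and the process continues until two prescribed models both have positive probability. A further lemma shows that the factors obtained from overlapping extensions agree.

Our contribution is to replace this construction by one observation: a rule can be supplemented with constraints so that every interpretation violates exactly one member of the resulting group. Firstly, we use it to cancel all the weights of a program, hard and soft, in a single step. Secondly, we read the common factor off the resulting uniform distribution. No iteration, splitting theorem or comparison between different extensions is needed. Finally, we show that for the rules of [9] the same cancellation also covers the definition of Lee and Luo, which compares probabilities only.

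The constraints that we use are the clausal negation of a weighted clause, known from Max-SAT [2, 3]. The aim of leveling the numbers of satisfied hard rules comes from [9]. Lemmas 1 and 2 below follow Turner [8] and [9], and are proved here for completeness. What is new is the proof of necessity in Lemma 4, which uses the negated program as a context.

## 2 Preliminaries

A *literal* is an atom or a classically negated atom, and an *interpretation* is a consistent set of literals. A ground *rule* $r$ has the form

$$h(r) \leftarrow b^+(r),\ \mathit{not}\ b^-(r). \tag{1}$$

Here $h(r)$, $b^+(r)$ and $b^-(r)$ are finite, possibly empty, sets of literals, and the head $h(r)$ is read as a disjunction. The rule is a *constraint* if its head is empty. An interpretation $Y$ *violates* $r$ if $b^+(r)\subseteq Y$ and $Y$ is disjoint from $b^-(r)\cup h(r)$. Otherwise $Y$ *satisfies* $r$, written $Y\models r$.

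A *program* $M$ is a finite collection of weighted rules $w:r$, where $w$ is a real number (a *soft* rule) or the symbol $\alpha$ (a *hard* rule). For an interpretation $Y$, let

$$M^Y=\{\,h(r)\leftarrow b^+(r). \mid w:r\in M,\ Y\models r,\ b^-(r)\cap Y=\emptyset\,\}.$$

This is the Gelfond–Lifschitz reduct of the rules of $M$ that $Y$ satisfies, written $(\overline{M_Y})^Y$ in [9]. By construction $Y\models M^Y$. We call $Y$ a *stable model* of $M$, written $Y\in SM(M)$, if no proper subset of $Y$ satisfies $M^Y$.

In particular, $\emptyset$ is always a stable model. Deleting from $Y$ the literals that occur in no head of $M$ leaves a set satisfying $M^Y$. Hence stable models contain only head literals, and $SM(M)$ is finite.

The *weight* of an interpretation $Y$ and the *probability* of a stable model $Y$ are

$$W(M,Y)=\exp\Big(\sum_{w:r\in M,\ Y\models r} w\Big),\qquad P(M,Y)=\lim_{\alpha\to\infty}\frac{W(M,Y)}{\sum_{Z\in SM(M)}W(M,Z)}.$$

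A weight has the form $\exp(c+k\alpha)$ with $c\in\mathbb R$ and $k\in\mathbb Z$, and weights are compared as functions of $\alpha$.

In a union of programs, rules are counted with multiplicity, so that

$$W(M\cup N,Y)=W(M,Y)\,W(N,Y). \tag{2}$$

The original sufficiency proof also relies on (2); see the proof of Lemma 3.13 in [10]. The remark at the end of Section 3 explains why this convention is needed, and how to work with sets of rules instead.

## 3 Strong Equivalences for LP<sup>MLN</sup>

In this section, we first recall the three notions of strong equivalence from [9]. We then characterize the weakest of them, and finally treat the two that involve weights.

### 3.1 Notions of Strong Equivalences

**Definition 1.** Two programs $L$ and $M$ are

- *semi-strongly equivalent* if $SM(L\cup N)=SM(M\cup N)$ for every program $N$;
- *p-strongly equivalent* if, in addition, $P(L\cup N,Y)=P(M\cup N,Y)$ for every $N$ and every $Y\in SM(L\cup N)$;
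- *w-strongly equivalent* if the preceding condition holds with $W$ in place of $P$.

### 3.2 Characterizations of Strong Equivalences

From now on, $L$ and $M$ are programs, and $U$ is the finite set of literals occurring in them. For a finite set $S$ of literals, let $F_S=\{\,0:l. \mid l\in S\,\}$ be the corresponding set of facts of weight zero.

#### 3.2.1 Characterizing Semi-Strong Equivalence

**Definition 2.** An *SE-model* of a program $K$ is a pair $(X,Y)$ of interpretations with $X\subseteq Y$ and $X\models K^Y$. Its weight is $W(K,(X,Y))=W(K,Y)$. The set of SE-models of $K$ is denoted by $LSE(K)$.

Every pair $(Y,Y)$ is an SE-model of every program. Since $(K\cup N)^Y=K^Y\cup N^Y$, we also have

$$Y\in SM(K\cup N)\iff \text{there is no } X\subsetneq Y \text{ with } (X,Y)\in LSE(K) \text{ and } X\models N^Y. \tag{3}$$

**Lemma 1.** *$L$ and $M$ are semi-strongly equivalent iff $LSE(L)=LSE(M)$.*

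*Proof.* The if direction is immediate from (3).

For the only-if direction, note that whether a pair $X\subseteq Y$ is an SE-model of $L$, or of $M$, depends only on $X\cap U$ and $Y\cap U$. So it suffices to consider interpretations $X\subsetneq Y\subseteq U$. Take Turner's context

$$N=F_X\cup\{\,0:l\leftarrow l'. \mid l,l'\in Y\setminus X\,\}.$$

All these rules are satisfied by $Y$ and have empty negative body. Thus a subset of $Y$ satisfies $N^Y$ iff it contains $X$ and contains all or none of $Y\setminus X$, that is, iff it is $X$ or $Y$. Applying (3) to $L$ and to $M$ gives

$$(X,Y)\in LSE(L)\iff Y\notin SM(L\cup N)\iff Y\notin SM(M\cup N)\iff (X,Y)\in LSE(M).\qquad\square$$

#### 3.2.2 Characterizing W-Strong and P-Strong Equivalences

We consider the following condition on constants $c$ and $k$:

$$W(L,Y)=\exp(c+k\alpha)\,W(M,Y)\quad\text{for every interpretation } Y. \tag{4}$$

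**Lemma 2.** *If $LSE(L)=LSE(M)$ and (4) holds, then $L$ and $M$ are p-strongly equivalent. If moreover $c=k=0$, they are w-strongly equivalent.*

*Proof.* For any $N$, the programs $L\cup N$ and $M\cup N$ have the same stable models by Lemma 1. By (2) and (4), their weights differ by the factor $\exp(c+k\alpha)$. This factor cancels in the quotient defining $P$, and it equals $1$ when $c=k=0$. $\square$

For the converse, we construct a context that cancels the weights of $L$. Say that a body element $l$ *holds* in $Y$ if $l\in Y$, and that $\mathit{not}\ l$ holds in $Y$ if $l\notin Y$. Call these two elements *opposite*, and write $\bar e$ for the opposite of $e$.

**Definition 3 (complement).** For a rule $r$, let $e_1,\dots,e_{n(r)}$ list the elements $l$ with $l\in b^+(r)$ and the elements $\mathit{not}\ l$ with $l\in b^-(r)\cup h(r)$. For $1\le i\le n(r)$, let $r_i$ be the constraint

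$$\leftarrow e_1,\dots,e_{i-1},\ \bar e_i.$$

The *complement* $L^*$ of $L$ consists of the constraints $w:r_1,\dots,w:r_{n(r)}$, one such group for each $w:r$ in $L$.

**Lemma 3.** *$W(L\cup L^*,Y)$ does not depend on $Y$.*

*Proof.* An interpretation $Y$ violates $r$ iff all of $e_1,\dots,e_{n(r)}$ hold in $Y$. It violates $r_i$ iff $e_i$ is the first of them that fails. So it violates exactly one of $r,r_1,\dots,r_{n(r)}$, and this group contributes $n(r)\,w$ to the exponent, whatever $Y$ is. $\square$

**Lemma 4.** *Let $N=L^*\cup F_U$. If $L\cup N$ and $M\cup N$ give the same probability to each of their common stable models, then (4) holds for some $c$ and $k$.*

*Proof.* Write $W(L,Y)/W(M,Y)=\exp(c_Y+k_Y\alpha)$. This ratio depends only on $Y\cap U$, so it suffices to show that $c_Y=c_\emptyset$ and $k_Y=k_\emptyset$ for every interpretation $Y\subseteq U$.

Every such $Y$, including $\emptyset$, is a stable model of both $L\cup N$ and $M\cup N$, because $N^Y$ contains each literal of $Y$ as a fact. By Lemma 3, and since the facts have weight zero, all interpretations have the same weight in $L\cup N$. Therefore

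$$P(M\cup N,Y)=P(L\cup N,Y)=\frac{1}{|SM(L\cup N)|}>0,$$

and the same holds for $\emptyset$. By (2), $W(M\cup N,Y)=W(L\cup N,Y)\exp(-c_Y-k_Y\alpha)$, where the first factor does not depend on $Y$. Hence

$$1=\frac{P(M\cup N,\emptyset)}{P(M\cup N,Y)}=\lim_{\alpha\to\infty}\frac{W(M\cup N,\emptyset)}{W(M\cup N,Y)}=\lim_{\alpha\to\infty}\exp\big((c_Y-c_\emptyset)+(k_Y-k_\emptyset)\alpha\big).$$

If $k_Y\ne k_\emptyset$, the last limit is $0$ or $\infty$. So $k_Y=k_\emptyset$, and then $c_Y=c_\emptyset$. $\square$

We can now prove the theorem of [9].

**Theorem 1.** *Let $L$ and $M$ be finite ground LP<sup>MLN</sup> programs, with unions counted as in (2).*

*(i) $L$ and $M$ are p-strongly equivalent iff $LSE(L)=LSE(M)$ and there are constants $c$ and $k$ such that*

$$W(L,(X,Y))=\exp(c+k\alpha)\,W(M,(X,Y))\quad\text{for all }(X,Y)\in LSE(L).$$

*(ii) $L$ and $M$ are w-strongly equivalent iff they are p-strongly equivalent and $c=k=0$.*

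*Proof.* Every $(Y,Y)$ is an SE-model, so the weight condition in (i) is exactly (4). Lemma 2 gives both if directions, and Lemmas 1 and 4 give the only-if direction of (i).

If $L$ and $M$ are w-strongly equivalent, they are p-strongly equivalent, since stable models and weights determine probabilities. The empty context and the stable model $\emptyset$ give $W(L,\emptyset)=W(M,\emptyset)$, so $c=k=0$. $\square$

**Example 1.** Let $L=\{\alpha:\ \leftarrow a.\}$ and $M=\{\alpha:\ \leftarrow a.\ \ \ 1:\ \leftarrow a.\}$. These programs have the same SE-models. No context of soft rules distinguishes them: stable models containing $a$ have probability zero, and on the others the weights differ by the constant factor $e$.

The context of Lemma 4 is $N=\{\alpha:\ \leftarrow \mathit{not}\ a.\ \ \ 0:a.\}$, and it gives the following weights.

| Program | Weight of $\emptyset$ | Weight of $\{a\}$ | Probability of $\{a\}$ |
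|---|---|---|---|
| $L\cup N$ | $e^{\alpha}$ | $e^{\alpha}$ | $1/2$ |
| $M\cup N$ | $e^{\alpha+1}$ | $e^{\alpha}$ | $1/(1+e)$ |

So $L$ and $M$ are not p-strongly equivalent.

**Remark (programs as sets).** If a union merged identical weighted rules, the if directions of Theorem 1 would be false. The programs $L=\{3:a.\}$ and $M=\{1:a.\ \ 2:a.\}$ satisfy the conditions with $c=k=0$. After merging with the context $\{3:a.\}$, however, they give $\{a\}$ the weights $e^3$ and $e^6$, while $\emptyset$ has weight $1$ in both.

One may nevertheless keep programs as sets, and use only contexts disjoint from $L$ and $M$. This yields the same equivalences. Indeed, given any context $N$, add $\mathit{not}\ z$ to the body of each of its rules, with a new atom $z$ for each occurrence of a rule. The result is a set of distinct rules, disjoint from $L$ and $M$. The new atoms occur in no head, hence in no stable model, and for interpretations without them all reducts and weights are unchanged. So the stable models, weights and probabilities of $L\cup N$ and $M\cup N$ are unchanged. In particular, the only-if directions of Theorem 1 hold even for plain set union.

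## 4 Comparing Probabilities Only

Put $P(K,Y)=0$ when $Y\notin SM(K)$. Lee and Luo [4] define strong equivalence by the equality of probabilities alone, and state that it forces equality of stable models [4, Proposition 1]. For rules of the form (1), the complement gives a direct proof, so Theorem 1(i) applies to their definition too.

**Proposition 1.** *If $P(L\cup N,Y)=P(M\cup N,Y)$ for all programs $N$ and all interpretations $Y$, then $L$ and $M$ are p-strongly equivalent.*

*Proof.* If $Y$ satisfies a constraint $r$ and $b^-(r)\cap Y=\emptyset$, then $b^+(r)\not\subseteq Y$, so every subset of $Y$ satisfies $\leftarrow b^+(r)$. Adding weighted constraints therefore does not change the stable models of a program.

Let $Y\in SM(L\cup N)$ and $C=(L\cup N)^*$. Then $Y\in SM(L\cup N\cup C)$, and Lemma 3 gives

$$P(M\cup N\cup C,Y)=P(L\cup N\cup C,Y)>0.$$

Thus $Y\in SM(M\cup N\cup C)=SM(M\cup N)$. By symmetry, $SM(L\cup N)=SM(M\cup N)$. $\square$

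## 5 Conclusion

We have proved the characterization of p-strong and w-strong equivalence for finite ground LP<sup>MLN</sup> programs directly from the definitions. Turner's context detects the SE-models, and the complement detects the weights. Lemmas 1, 2 and 4 also show that, for semi-strongly equivalent programs, p-strong equivalence can be tested in the single context $L^*\cup F_U$. This context has at most one constraint for each literal occurrence in $L$ and one fact for each literal of $U$, so its size is at most quadratic in that of the two programs.
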